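# Single-Server Online Private Information Retrieval with Side Information under Joint Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user secretly holds $M$ of the $K$ messages stored on a server and makes $t\ge2$ requests, one per round, without knowing the later ones. Kazemi *et al.* hide each request individually. We ask what it costs to hide the whole sequence. We assume perfect privacy, zero-error recovery, queries independent of the message contents, and demands drawn uniformly from outside the side information, with $M$ and $t$ fixed. For $M\ge t$, a constant fraction of the download can be saved if privacy is individual or if the demands are known in advance. We show that joint privacy for online demands forces a download of $K-o(K)$ messages in the first round alone, even for nonlinear protocols. The optimal first-round saving equals the largest dimension of an $M$-query locally correctable code with $(t-1)$-wise uniform queries. The optimal total saving is exactly $M$ for $M<t$ and $\Theta(\log K)$ for $M=t$. It is also $\Theta(\log K)$ for $t\le M\le 2t-2$ when the message alphabet is a fixed, sufficiently large field. For every $M\ge t$, a scalar-linear protocol saves $\Omega((\log K)^{\lfloor (M-1)/(t-1)\rfloor})$ messages in total.

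## I. Introduction

Private Information Retrieval (PIR) from a single server normally requires downloading the entire database [1]. Side information changes this: a user who holds $M$ random messages, unknown to the server, needs only $\lceil K/(M+1)\rceil$ coded messages [2].

Kazemi, Karimi, Heidarzadeh and Sprintson [3] introduced the *online* version, in which demands arrive one at a time. They require each demand to look uniform to the server, but allow the relations between demands to leak. After two rounds of their protocol, for example, the server can sort the messages into groups of size $2(M+1)$ and knows that both demands lie in one group. A server that learns one demand by other means has then nearly learned the other.

It is therefore natural to require *joint privacy*, meaning that the queries are independent of the whole demand sequence. When the demands are known in advance, joint privacy is compatible with a saving linear in $K$ [4]. We show that this fails online, and we identify the codes that govern the remaining saving.

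### A. Main Contributions

The converse starts from the fact that the user never requests a message in its side information. Whatever the server could infer about the side information, given the first demand, therefore also concerns demands that have not yet been made. This forces the first answer to be the syndrome of a *locally correctable code* (LCC), or its nonlinear analogue. We prove that the correspondence is exact, and deduce that the first-round capacity drops from about $(M+1)/K$ to $(1+o(1))/K$.

We then construct a protocol that keeps a polylogarithmic saving through all $t$ rounds whenever $M\ge t$. It combines Reed–Muller codes with one true shift and one decoy shift per round. The decoy cancels exactly the bias that would otherwise violate privacy. The saving has optimal order for $M=t$, and for $t\le M\le 2t-2$ over a fixed alphabet. We do not determine its optimal order in the remaining cases.

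### B. Related Work

For $K/(M+1)$ a large power of two, the per-round rates of [3] add up to a download of $K-KM/(2^{t-1}(M+1))$ over $t$ rounds. For $t$ jointly private demands known in advance, Heidarzadeh *et al.* [4] download at most $t\lceil K/(t+\lfloor M/t\rfloor)\rceil$ messages when $t\le M$, and show that $K-M$ is optimal when $t>M$.

Closest to our characterization is the equivalence between one-round PIR with side information and locally *recoverable* codes [5], whose relabeling argument we reuse. The model of [6] explicitly protects a designated part of the side information. We impose no such condition: the protection of the side information is a consequence of online demand privacy.

Barkol, Ishai and Weinreb [7] relate LCCs to designs and to PIR with colluding servers. Decoding Reed–Muller codes along random curves is standard in that setting. Our dimension bounds extend the sampling argument of [8], the two-query doubling argument of [9], and the known matrix-concentration proof of the two-query bound of [10]. Our local correction of weights follows the gadget method for fractional designs [11]. To our knowledge, joint privacy has not been studied in the model of [3].

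## II. Problem Formulation and Main Results

Let $M\ge1$, $t\ge2$ and $K\ge M+t$, and write $[K]=\{1,\dots,K\}$. The server stores independent messages $X_1,\dots,X_K$, uniform over a finite alphabet $\Sigma$, each of entropy $L=\log_2|\Sigma|>0$. The user knows $X_S$ for a uniformly random $M$-subset $S$ of $[K]$. As in [3], given $S$, the demands $W_1,\dots,W_t$ are independent and uniform on $[K]\setminus S$. The messages are independent of $(S,W_{1:t})$, and $t$ is known to both parties.

In round $i$ the user sends a query $Q_i$, taking finitely many values, computed from $S$, $W_{1:i}$ and private randomness. As in [5], [6], queries do not depend on message contents. The answer $A_i$ is a function of $Q_{1:i}$ and $X$. A *protocol* must satisfy two conditions.

- *Recoverability:* $X_{W_i}$ is a function of $(Q_{1:i},A_{1:i},W_{1:i},S,X_S)$ for every $i$.
- *Joint privacy:* $Q_{1:t}$ is independent of $W_{1:t}$.

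The download in round $i$ is $D_i=H(A_i\mid Q_{1:i})/L$. Define the optimal *first-round saving* and *total saving* by
$$\Delta_1=\sup\,(K-D_1),\qquad \Delta=\sup\Big(K-\sum_{i=1}^tD_i\Big),$$
where the suprema range over all protocols and alphabets. The first-round capacity is $1/(K-\Delta_1)$. Downloading the syndrome of a $[K,M]$ MDS code [2] shows that $M\le\Delta\le\Delta_1$.

A random $M$-subset of a set $\Omega$ is *$r$-uniform* if it contains each $B\subseteq\Omega$ with $|B|\le r$ with the same probability as a uniformly random $M$-subset does. For $r\le M$, it suffices to check $|B|=r$.

For a code $\mathcal C\subseteq\Sigma^K$, a set $U\subseteq[K]$ *determines* $w$ if codewords that agree on $U$ also agree at $w$. We call $\mathcal C$ an *$(M,r)$-LCC* if every $w$ has an $r$-uniform distribution $\nu_w$ on $M$-subsets of $[K]\setminus\{w\}$, supported on sets that determine $w$. Put $\dim\mathcal C=\log_{|\Sigma|}|\mathcal C|$.

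**Theorem 1.** *$\Delta_1$ is the supremum of the dimensions of $(M,t-1)$-LCCs of length $K$ over all finite alphabets.*

Asymptotic statements refer to $K\to\infty$ with $M$ and $t$ fixed.

**Theorem 2.** *The following bounds hold for all protocols, linear or not.*

*(a) If $M<t$, then $\Delta=\Delta_1=M$.*

*(b) If $M=t$, then $\Delta_1\le M-2+\log_2(K-M+3)$. Equality holds for $M=2$, $K=2^n-1$, and for $M=3$, $K=2^n$.*

*(c) If $M>t$, then $\Delta_1=O\big(K^{(M-t)/(M-1)}\log K\big)$.*

*(d) If $t\le M\le2t-2$ and $\Sigma$ is fixed, then $K-D_1=O(\log K)$, with a constant that also depends on $|\Sigma|$.*

**Theorem 3.** *Let $M\ge t$ and $d=\lfloor (M-1)/(t-1)\rfloor$. There is $b_0=b_0(M,t)$ with the following property. If $q\ge M+2t$ is a prime power, $n\ge2t$ and $K\ge b_0q^n$, then some scalar-linear protocol over $\mathbb F_q$ downloads, in every execution, at most*
$$K-\binom{n-2t+d}{d}$$
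*coded messages in total. For fixed $q$, the saving is thus at least $(1-o(1))(\log_qK)^d/d!$.*

Hence $\Delta=\Theta(\log K)$ for $M=t$. The same order is optimal for $t\le M\le2t-2$ over any fixed field of size at least $M+2t$.

For $t=2$ and general $M$, Theorem 1 identifies $\Delta_1$ with the best dimension of a perfectly smooth, zero-error $M$-query LCC. Even for binary linear LCCs with four or more queries, the known upper bounds on the dimension are powers of the length [12].

## III. Converse Proof

**Lemma 1.** *In any protocol, fix a first query $Q$ of positive probability. Every nonempty fiber of the map $X\mapsto A_1$ is an $(M,t-1)$-LCC. Consequently, $K-D_1$ is at most the largest dimension of such a code over $\Sigma$.*

*Proof:* By privacy, the event $\{Q_1=Q,\,W_1=w\}$ has positive probability for every $w$. Let $\nu_w$ be the law of $S$ given this event.

Take $B\subseteq[K]\setminus\{w\}$ with $1\le|B|\le t-1$, and list its elements as $w_2,\dots,w_t$, with repetitions if needed. Given $S$, the later demands are independent of $(Q_1,W_1)$. Therefore
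$$\mathbb P(W_{2:t}=w_{2:t}\mid Q_1=Q,\,W_1=w)=\frac{\nu_w(S\cap B=\emptyset)}{(K-M)^{t-1}}.\tag{1}$$
By joint privacy, the left side is unchanged if we drop the condition on $Q_1$. Thus $\nu_w$ avoids $B$ with the same probability as a uniform $M$-subset of $[K]\setminus\{w\}$. Inclusion–exclusion shows that $\nu_w$ is $(t-1)$-uniform.

The database is uniform and independent of $(Q_1,W_1,S)$. Recoverability therefore implies that each set in the support of $\nu_w$ determines $w$ on every fiber. Finally,
$$H(A_1\mid Q_1=Q)=KL-H(X\mid A_1,Q_1=Q),$$
and the last entropy is at most the logarithm of the size of the largest fiber. ∎

Fix an $(M,r)$-LCC $\mathcal C$ with $r=t-1$. Let $\mathrm{cl}(U)$ be the set of indices determined by $U$, and call $U$ *closed* if $\mathrm{cl}(U)=U$. If $\mathrm{cl}(R)=[K]$, then $\dim\mathcal C\le|R|$.

If $M<t$, then each $\nu_w$ is uniform, so any $M$ indices determine all the others. This proves Theorem 2(a). The next three lemmas give the bounds in (b), (c) and (d).

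**Lemma 2.** *If $r=M-1$, then $\dim\mathcal C\le M-2+\log_2(K-M+3)$.*

*Proof:* Let $U$ be closed, of size $k$ with $M-1\le k<K$, and let $w\notin U$. Rescale $\nu_w$ so that the sets containing any given $(M-1)$-subset of $[K]\setminus\{w\}$ have total weight $1$. No set of positive weight lies in $U$. Hence the sets with exactly one element outside $U$ have total weight $\binom{k}{M-1}$.

Fix $y\notin U\cup\{w\}$. A set $S$ with $S\setminus U=\{y\}$ contains $M-1$ sets of the form $B\cup\{y\}$, where $B\subseteq U$ and $|B|=M-2$. Such sets $S$ therefore have total weight at most $\binom{k}{M-2}/(M-1)$. It follows that $U\cup\{y\}$ determines $w$ for at least
$$(M-1)\binom{k}{M-1}\Big/\binom{k}{M-2}=k-M+2$$
values of $y\notin U\cup\{w\}$.

By double counting, some $y\notin U$ determines, together with $U$, at least $k-M+2$ indices outside $U\cup\{y\}$. Thus $|\mathrm{cl}(U\cup\{y\})|\ge2k-M+3$, and the quantity $k-M+3$ at least doubles.

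Start from the closure of any $M-1$ indices, where this quantity is at least $2$. If the process reaches $[K]$ after $j$ steps, then $2^{j+1}\le K-M+3$ and $\dim\mathcal C\le M-1+j$. ∎

**Lemma 3.** *If $1\le r\le M-2$, then $\dim\mathcal C=O(K^{1-r/(M-1)}\log K)$, uniformly in $\Sigma$.*

*Proof:* Put $\delta=M/(K-1)$ and $p=\delta^{r/(M-1)}\ge\delta$. By $r$-uniformity, $\nu_w(B\subseteq S)\le\delta^{\min(|B|,r)}$ for every $B$.

Let $U$ be closed, of size $1\le k<K$, and let $w\notin U$. Define the probability distribution
$$\mu(S)=\nu_w(S)\,|S\cap U|/(k\delta).$$
Sets in its support have at most $M-1$ elements outside $U$. Let $B$ be disjoint from $U$. If $|B|<r$, summing over the elements of $U$ gives $\mu(B\subseteq S)\le\delta^{|B|}$. If $|B|\ge r$, the bound $|S\cap U|\le M$ gives $\mu(B\subseteq S)\le K\delta^r/k$. In both cases,
$$p^{-|B|}\mu(B\subseteq S)\le K/k\qquad(|B|\le M-1).$$

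Let $R$ contain each index independently with probability $p$, and set
$$Y=\sum_S\mu(S)\,p^{-|S\setminus U|}\,\mathbf 1\{S\setminus U\subseteq R\}.$$
Then $\mathbb EY=1$. Splitting according to $B=(S\cap S')\setminus U$ gives
$$\mathbb EY^2=\sum_{S,S'}\mu(S)\mu(S')\,p^{-|(S\cap S')\setminus U|}\le2^{M-1}K/k.$$
If $Y>0$, then $U\cup R$ determines $w$. By Cauchy–Schwarz, this has probability at least $2^{1-M}k/K$.

Since $pK\ge K^{1/(M-1)}$, the Chernoff bound gives $\mathbb P(|R|>2pK)\le e^{-pK/3}\le2^{-M}/K$ for large $K$. Summing over $w\notin U$, we find a set $R$ of size at most $2pK$ that enlarges the closure by
$$g\ge2^{-M}k(K-k)/K$$
indices. Unless the closure becomes $[K]$, the ratio $k/(K-k)$ is multiplied by at least $1+g/k+g/(K-k)\ge1+2^{-M}$. Starting from the closure of one index, $O(\log K)$ such steps reach $[K]$. ∎

**Lemma 4.** *If $r<M\le2r$ and $\Sigma$ is fixed, then $\dim\mathcal C=O(\log K)$.*

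*Proof:* See Appendix A. ∎

*Remark.* The converse uses the assumption that demands avoid $S$, through events of probability $O(1/K)$. We make no claim for average-case notions of leakage.

The bound $K-D_1=o(K)$ does survive vanishing multiplicative leakage. Suppose only that $Q_1$ is independent of $W_1$ and that $\mathbb P(W_2=y\mid Q_1,W_1)\ge(1-\varepsilon)\mathbb P(W_2=y\mid W_1)$ for all $y$. Then (1), applied to two rounds, gives $\nu_w(y\in S)\le\eta:=\varepsilon+M/(K-1)$. A maximal disjoint family in the support of $\nu_w$ thus has at least $1/(M\eta)$ members. Reveal each index with probability $p$, and then reveal all undetermined indices. This gives $K-D_1\le K\big(p+e^{-p^M/(M\eta)}\big)$, which is $o(K)$ for $p=\eta^{1/(2M)}$ as $\eta\to0$.

## IV. Achievability Scheme

### A. The First Round

Let $\mathcal C$ be an $(M,t-1)$-LCC. The user draws a uniform index $w'$ and a set $S'\sim\nu_{w'}$. It sends a uniformly random permutation $\pi$ subject to $\pi(W_1)=w'$ and $\pi(S)=S'$.

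Since $(S,W_1)$ is uniform, $\pi$ is uniform and independent of $(S',w')$. Given all three, the later relabeled demands are independent and uniform outside $S'$. Hence $\pi(W_{1:t})$ is independent of $\pi$. By $(t-1)$-uniformity it has the law of $W_{1:t}$. This law is permutation invariant, so $W_{1:t}$ is also independent of $\pi$.

Identify $\Sigma$ with an abelian group. A union bound over random translates shows that $\Sigma^K$ is covered by $\lceil K\ln|\Sigma|\cdot|\Sigma|^K/|\mathcal C|\rceil$ translates of $\mathcal C$. Fix such a cover. The server names a translate containing the relabeled database, and the user decodes from $X_S$. Thus
$$D_1\le K-\dim\mathcal C+\log_{|\Sigma|}(1+K\ln|\Sigma|).$$
Interleaving $m$ codewords gives an $(M,t-1)$-LCC of the same dimension over $\Sigma^m$, so the last term can be made arbitrarily small. In round 2 the user downloads everything. With Lemma 1, this proves Theorem 1.

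For the equalities in Theorem 2(b), take the following binary codes.

- For $M=2$: the linear functions on $\mathbb F_2^n\setminus\{0\}$, of dimension $n$, with $\nu_w$ uniform on the pairs summing to $w$.
- For $M=3$: the affine functions on $\mathbb F_2^n$, of dimension $n+1$, with $\nu_w$ uniform on the triples summing to $w$.

### B. The Shift-and-Decoy Protocol

We now prove Theorem 3. Let $V=\mathbb F_q^n$, $N=q^n$ and $b=\lfloor K/N\rfloor$. Fix a map $\phi:[K]\to V$ whose fibers have size $b$ or $b+1$, and distinct elements $\alpha_1,\dots,\alpha_t,\beta_1,\dots,\beta_{M+t}$ of $\mathbb F_q$.

Implied constants below depend only on $M$ and $t$, and $b_0$ is a sufficiently large integer. We write $f\approx g$ for $|f-g|=O(g/b)$, where $g\ge0$. Since $b\ge b_0$, this implies that $f\ge0$, and that $f$ vanishes exactly when $g$ does.

Consider an auxiliary experiment. Draw a uniform polynomial map $\gamma:\mathbb F_q\to V$ of degree at most $t-1$. Given $\gamma$, draw $y_j$ uniformly from $\phi^{-1}(\gamma(\beta_j))$, independently for $j\in[M+t]$. Independently, draw a uniform $M$-subset $I$ of $[M+t]$, and write $y_I=\{y_j:j\in I\}$.

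For $\rho\in V^i$, let $\mathbb P_\rho$ denote conditioning on $\gamma(\alpha_j)=\rho_j$ for all $j\le i$. For an $M$-set $S$, put $\lambda_\rho(S)=\mathbb P_\rho(y_I=S)$. Any $t$ values of $\gamma$ are independent and uniform, so
$$\lambda_\rho=\frac1N\sum_{x\in V}\lambda_{\rho,x}\qquad(i<t).\tag{2}$$

Because of collisions and unequal fibers, $\lambda_\rho$ is only approximately $(t-i)$-uniform. The next lemma corrects this. For a signed measure $\mu$ on the $M$-subsets of a set $\Omega$, write $\mu[B]=\sum_{S\supseteq B}\mu(S)$.

**Lemma 5.** *Let $0\le i\le t$, $r=t-i$ and $\rho\in V^i$. Let $\Omega\subseteq[K]$ omit at most $t$ indices, and put $\tau=\binom Mr/\binom{|\Omega|}r$.*

*(i) The restriction of $\lambda_\rho$ to subsets of $\Omega$ satisfies $\lambda_\rho[B]\approx\tau$ for every $r$-subset $B$ of $\Omega$.*

*(ii) There is a linear map $\Gamma_\rho$, from real functions $e$ on the $r$-subsets of $\Omega$ to signed measures on its $M$-subsets, such that*
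$$(\Gamma_\rho e)[B]=\tau e(B),\qquad|(\Gamma_\rho e)(S)|=O\big(\|e\|_\infty\,\lambda_\rho(S)\big).$$

*Proof:* See Appendix B. ∎

**Initialization.** Apply Lemma 5 with $i=0$ and $\Omega=[K]$. Write $\lambda_\emptyset[B]=\tau(1+e(B))$, and put $\nu_0=\lambda_\emptyset-\Gamma_\emptyset e$. Then $\nu_0\approx\lambda_\emptyset$, and $\nu_0[B]=\tau$ for every $t$-set $B$. Summing over $B$ shows that $\nu_0$ has mass $1$, so it is a $t$-uniform distribution.

The user draws $S'\sim\nu_0$ and a uniform permutation $\pi$ with $\pi(S)=S'$, and includes $\pi$ in its first query. From now on all indices are relabeled by $\pi$. As in Section IV-A, $\pi$ is independent of the relabeled process, in which $S\sim\nu_0$ and the demands are independent and uniform outside $S$.

**Round $i$.** In each earlier round $j$, the user has drawn a pair $x_j=(x_j^0,x_j^1)\in V^2$ and a secret bit $u_j$. Write $h_{i-1}=(w_{1:i-1},x_{1:i-1})$ for the demands and pairs so far. For a bit string $u$, put $\rho(u)=(x_1^{u_1},x_2^{u_2},\dots)$.

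Given the new demand $w_i$, let $\Omega_i=[K]\setminus\{w_1,\dots,w_i\}$. Let $\nu'$ be the conditional law of $(S,u)$ given $(h_{i-1},w_i)$, where $u=u_{1:i-1}$. We use Lemma 5 with $\Omega=\Omega_i$ and $r=t-i$.

***Step 1:*** For $x,x'\in V$, the user computes
$$\mu_x(S,u)=\nu'(S,u)\,\frac{\lambda_{\rho(u),x}(S)}{\lambda_{\rho(u)}(S)},\qquad e_x(B)=\frac1\tau\sum_u\mu_x(\cdot,u)[B]-1,$$
$$\mu_{x,x'}(S,u)=\mu_x(S,u)-2^{1-i}\big(\Gamma_{\rho(u),x}\,e_{x'}\big)(S),$$
with $0/0=0$. Using its actual $(S,u)$, it draws a *true point* $x$ and a *decoy* $x'$ with probability $\mu_{x,x'}(S,u)/(N^2\nu'(S,u))$.

***Step 2:*** The user draws a fair bit $u_i$ and sets $x_i^{u_i}=x$ and $x_i^{1-u_i}=x'$. It sends the two shifts $\phi(w_i)-x_i^0$ and $\phi(w_i)-x_i^1$.

***Step 3:*** Let $\mathcal C_i$ consist of the words $(f(\phi(y)))_{y\in[K]}$, where $f$ is a polynomial on $V$ of total degree at most $d$ that is invariant under translation by all $2i$ shifts sent so far. These linear codes are nested. The server sends just enough new parity checks for the user to hold the syndrome of $X$ with respect to $\mathcal C_i$.

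***Step 4:*** The user solves for $X_{w_i}$ from this syndrome and $X_S$.

The measure $\mu_{x,x'}$ has marginal error $e_x-e_{x'}$. Hiding which point is the decoy averages this error with its negative, and this makes the privacy exact.

**Lemma 6.** *The protocol is well defined, is jointly private, satisfies recoverability, and has the download stated in Theorem 3.*

*Proof:* Let $\nu_i$ be the law of $(S,u_{1:i})$ given $h_i$. We prove by induction that

- **(I1)** $\nu_i(S,u)\approx2^{-i}\lambda_{\rho(u)}(S)$ for every $M$-subset $S$ of $\Omega_i$ and every $u\in\{0,1\}^i$;
- **(I2)** under $\nu_i$, the set $S$ is $(t-i)$-uniform on $\Omega_i$.

Both hold for $i=0$. The constant in (I1) may grow with $i$, which is harmless because there are only $t$ rounds.

Assume both statements for $i-1$. The law $\nu'$ is $\nu_{i-1}$ conditioned on $w_i\notin S$. By (I2), this event has probability $1$ if $w_i$ repeats an earlier demand, and $1-M/|\Omega_{i-1}|$ otherwise. Hence $\nu'(S,u)\approx2^{1-i}\lambda_{\rho(u)}(S)$ on subsets of $\Omega_i$. Moreover, $S$ is $(t-i)$-uniform on $\Omega_i$ under $\nu'$, because
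$$\mathbb P(B\subseteq S,\ w_i\notin S)=\mathbb P(B\subseteq S)-\mathbb P(B\cup\{w_i\}\subseteq S).$$

It follows that $\mu_x(S,u)\approx2^{1-i}\lambda_{\rho(u),x}(S)$, so $\|e_x\|_\infty=O(1/b)$ by Lemma 5(i). By (2), the average of $\mu_x$ over $x$ is $\nu'$. Therefore $\sum_xe_x=0$. Lemma 5(ii) now gives
$$\mu_{x,x'}(S,u)\approx2^{1-i}\lambda_{\rho(u),x}(S),\qquad\frac1{N^2}\sum_{x,x'}\mu_{x,x'}=\nu',\tag{3}$$
$$\sum_u\mu_{x,x'}(\cdot,u)[B]=\tau\big(1+e_x(B)-e_{x'}(B)\big).\tag{4}$$
By (3), Step 1 samples from a probability distribution.

Given $(h_{i-1},w_i)$, the outcome $(S,u,u_i,x_i)$ has probability
$$\frac1{2N^2}\,\mu_{x_i^{u_i},\,x_i^{1-u_i}}(S,u).\tag{5}$$
Sum (5) over $u$, $u_i$ and $S\supseteq B$. The errors in (4) cancel, and the sum is $\tau/N^2$ for every $(t-i)$-subset $B$ of $\Omega_i$. Summing over $B$ and dividing by $\binom M{t-i}$ yields
$$\mathbb P(x_i\mid h_{i-1},w_i)=N^{-2}.\tag{6}$$
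Thus $S$ contains each $B$ with probability $\tau$ given $h_i$, which is (I2). Statement (I1) follows from (3), (5) and (6).

*Privacy.* We have $\mathbb P(w_i\mid h_{i-1})=\nu_{i-1}(w_i\notin S)/(K-M)$. By (I2), this equals the conditional probability of $w_i$ given $w_{1:i-1}$ in the original model. By (6) and the chain rule, the relabeled demands have the original law, and $x_{1:t}$ is uniform and independent of them. The shifts are therefore uniform and independent of the relabeled demands. The permutation $\pi$ is independent of both, and the demand law is permutation invariant. Hence the original demands are independent of the entire query sequence.

*Recoverability.* By (I1), the user's actual state satisfies $\lambda_{\rho(u_{1:i})}(S)>0$. So some $\gamma$ of degree at most $t-1$ has $\gamma(\alpha_i)=x_i^{u_i}$ and passes through the points $\phi(y)$, $y\in S$, at $M$ distinct parameter values.

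Suppose $f\circ\phi\in\mathcal C_i$ vanishes on $S$. Then $f\circ\gamma$ has $M$ roots and degree at most $d(t-1)\le M-1$, so it is zero. Invariance under the true shift gives $f(\phi(w_i))=f(x_i^{u_i})=0$. Thus two databases with the same syndrome that agree on $S$ also agree at $w_i$. For messages in $\mathbb F_{q^m}$, apply this to each coordinate.

*Download.* The total is $K-\dim\mathcal C_t$. The quotient of $V$ by the span of the shifts has dimension at least $n-2t$. Since $\phi$ is onto and $d<q$, polynomials of degree at most $d$ on this quotient give at least $\binom{n-2t+d}{d}$ independent codewords. ∎

**Example 1.** Let $M=t=2$ and $K=2^n-1$ with $n\ge3$. Here symmetry gives a simpler binary protocol. Run round 1 as in Section IV-A with the code of linear functions, sending its syndrome of $K-n$ symbols.

Given the relabeled demands $w_1,w_2$, the set $S$ is uniform among the *admissible* pairs $\{a,a+w_1\}$ of nonzero vectors that avoid $w_2$. Call such a pair *good* for a two-dimensional subspace $Z$ if $w_2\in\mathrm{span}(S)+Z$. Every $Z$ has a good pair. Indeed, if $w_2\in\{0,w_1\}+Z$, all admissible pairs are good. Otherwise take $a=w_2+z$ with $z\in Z\setminus\{0,w_1\}$.

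Consider drawing $Z$ uniformly, and then a uniform good pair. The invertible linear maps fixing $w_1$ and $w_2$ act transitively on admissible pairs, so the resulting pair is uniform. The user samples $Z$ from this joint law conditioned on its actual $S$, and sends $Z$. Then $Z$ is uniform whatever the demands are.

The server returns the two messages indexed by a basis of $Z$. A linear function vanishing on $S$ and $Z$ vanishes at $w_2$, so the user can decode. With Theorem 2(b), this gives
$$n-2\le\Delta\le n.$$
For $K=1023$, the optimal total download lies between $1013$ and $1015$ messages. If both demands are known in advance, $682$ suffice [4].

## Appendix A: Proof of Lemma 4

We use two standard inequalities.

- For fixed $m_1\times m_2$ matrices $G_j$ and independent standard Gaussians $g_j$, we have $\mathbb E\|\sum_jg_jG_j\|\le\big(2\ln(m_1+m_2)\sum_j\|G_j\|^2\big)^{1/2}$ [13, Thm. 4.1.1].
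- If $m$ centered, jointly Gaussian variables have pairwise $L^2$-distances at least $\epsilon$, their expected maximum is at least $c_0\epsilon\sqrt{\ln m}$, where $c_0>0$ is absolute (Sudakov's inequality [14, Thm. 7.4.1]).

Let $a=|\Sigma|$. Take independent standard Gaussians $g_{w,\sigma}$ for $w\in[K]$ and $\sigma\in\Sigma$, and put $Z_c=\sum_wg_{w,c_w}$ for $c\in\mathcal C$.

If two codewords differ at $w$, then they differ somewhere on every set in the support of $\nu_w$. By $1$-uniformity, their distance is at least $1+(K-1)/M\ge K/M$. Hence
$$\mathbb E\max_cZ_c\ge c_0\sqrt{(K/M)\ln|\mathcal C|}.$$

For an upper bound, let $r_1=r$, $r_2=M-r\le r$ and $N_j=\binom K{r_j}$. Split $S\sim\nu_w$ uniformly into parts $B_1,B_2$ of sizes $r_1,r_2$, and let $P_w$ be their joint law. Each $B_j$ is uniform among the $r_j$-subsets of $[K]\setminus\{w\}$. Since $K\ge2r$, it takes each value with probability at most $2/N_j$.

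Define a matrix $G_{w,\sigma}$ with rows $(B_1,\xi_1)$ and columns $(B_2,\xi_2)$, where $\xi_j\in\Sigma^{B_j}$. Its entry is $P_w(B_1,B_2)$ if some codeword has restrictions $\xi_1,\xi_2$ and symbol $\sigma$ at $w$, and is $0$ otherwise. Its row sums are at most $2a^{r_2}/N_1$, and its column sums are at most $2a^{r_1}/N_2$. Thus $\|G_{w,\sigma}\|^2\le4a^M/(N_1N_2)$.

For a codeword $c$, let $v_j$ be the indicator vector of the pairs $(B_j,c_{B_j})$. Then $\|v_j\|^2=N_j$. Because $B_1\cup B_2$ determines $w$ whenever $P_w(B_1,B_2)>0$, we have $v_1^{\top}G_{w,\sigma}v_2=\mathbf 1\{c_w=\sigma\}$. Consequently,
$$\mathbb E\max_cZ_c\le\sqrt{N_1N_2}\;\mathbb E\Big\|\sum_{w,\sigma}g_{w,\sigma}G_{w,\sigma}\Big\|\le\sqrt{8a^{M+1}K\ln\big(2(aK)^r\big)}.$$
Comparing the two bounds gives $\ln|\mathcal C|=O(\log K)$. ∎

## Appendix B: Proof of Lemma 5

Let $E$ be the event that $y_1,\dots,y_{M+t}$ are distinct and lie in $\Omega$. Below, $J$ ranges over the $r$-subsets of $[M+t]$.

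Under $\mathbb P_\rho$, the values $\gamma(\beta_j)$, $j\in J$, are independent and uniform. Hence $\mathbb P_\rho(y_J=B)\approx r!/K^r$. Given $\gamma$ and $y_J=B$, each remaining $y_j$ is uniform on at least $b$ indices and must avoid at most $M+2t$ of them. So $E$ fails with conditional probability $O(1/b)$. Therefore
$$m(B):=\mathbb P_\rho(E,\ B\subseteq y_I)=\sum_J\mathbb P(J\subseteq I)\,\mathbb P_\rho(E,\ y_J=B)\approx\binom Mr\frac{r!}{K^r}\approx\tau.$$
Also,
$$m(B)\le\lambda_\rho[B]\le\sum_J\mathbb P(J\subseteq I)\,\mathbb P_\rho(y_J=B)\approx\tau.$$
This proves (i).

The inclusion matrix of $r$-subsets against $M$-subsets of a $v$-set has full row rank over $\mathbb R$ when $r\le M\le v-r$ [15]. This applies with $v=M+t$, since $r\le t\le M$. So there is a fixed linear map $\theta\mapsto\omega$, from functions on the $r$-subsets of $[M+t]$ to functions on its $M$-subsets, with
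$$\mathbb E[\omega(I)\mid J\subseteq I]=\theta(J)\ \text{ for all }J,\qquad\|\omega\|_\infty=O(\|\theta\|_\infty).$$

On $E$, let $\omega_y$ be the image of $\theta_y(J)=\tau e(y_J)/m(y_J)$, and put $\omega_y=0$ off $E$. Define
$$(\Gamma_\rho e)(S)=\mathbb E_\rho\big[\omega_y(I)\,\mathbf 1\{y_I=S\}\big].$$
This is linear in $e$. Since $m\approx\tau$, its absolute value is $O(\|e\|_\infty\lambda_\rho(S))$. Finally, $I$ is independent of $y$, so
$$(\Gamma_\rho e)[B]=\sum_J\mathbb P(J\subseteq I)\,\mathbb P_\rho(E,\ y_J=B)\,\frac{\tau e(B)}{m(B)}=\tau e(B).$$
This proves (ii). ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *FOCS*, 1995.

[2] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," arXiv:1709.00112.

[3] F. Kazemi, E. Karimi, A. Heidarzadeh, and A. Sprintson, "Single-server single-message online private information retrieval with side information," arXiv:1901.07748.

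[4] A. Heidarzadeh, B. Garcia, S. Kadhe, S. El Rouayheb, and A. Sprintson, "On the capacity of single-server multi-message private information retrieval with side information," arXiv:1807.09908.

[5] S. Kadhe, A. Heidarzadeh, A. Sprintson, and O. O. Koyluoglu, "On an equivalence between single-server PIR with side information and locally recoverable codes," arXiv:1907.00598.

[6] A. Heidarzadeh and A. Sprintson, "The role of reusable and single-use side information in private information retrieval," arXiv:2201.11605.

[7] O. Barkol, Y. Ishai, and E. Weinreb, "On locally decodable codes, self-correctable codes, and $t$-private PIR," *Algorithmica*, 2010.

[8] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *STOC*, 2000.

[9] A. Bhattacharyya, S. Gopi, and A. Tal, "Lower bounds for 2-query LCCs over large alphabet," arXiv:1611.06980.

[10] I. Kerenidis and R. de Wolf, "Exponential lower bound for 2-query locally decodable codes via a quantum argument," *J. Comput. Syst. Sci.*, 2004.

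[11] B. Barber, D. Kühn, A. Lo, R. Montgomery, and D. Osthus, "Fractional clique decompositions of dense graphs and hypergraphs," *J. Combin. Theory Ser. B*, 2017.

[12] A. D. Lin, "A short proof and generalization of the rainbow cycle theorem and improved bounds for binary even-query LCCs," arXiv:2611.05034.

[13] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] D. H. Gottlieb, "A certain class of incidence matrices," *Proc. Amer. Math. Soc.*, 1966.
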